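\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{An Elementary Proof of the Extreme Value Bound for\\
Variance Weighted KS Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of \citet{armstrong2012}
that justifies analytic critical values for variance weighted
Kolmogorov-Smirnov tests of a conditional moment inequality. The proof
works directly with the sample and quotes only the inequalities of Harris,
Doob, Berry-Esseen and Bernstein. It needs no coupling with Brownian motion
and no extreme value theory for random fields. It also removes the bounds on
the density and the conditional variance, and allows less truncation.
\end{abstract}

\section{Introduction}

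This paper gives an elementary proof of the main theorem of
\citet{armstrong2012}. The theorem says that, under a conditional moment
inequality with a scalar covariate, a normalized variance weighted
Kolmogorov-Smirnov (KS) statistic is asymptotically dominated by a Gumbel
random variable. The statistic is a maximum of standardized sums over
intervals, which we sort into cells according to their endpoints. Two
observations then do the work. First, once the variance weights are made
nonrandom, all the sums are monotone in the same independent variables. By
Harris's inequality, treating the cells as independent errs in the right
direction, so their dependence never has to be estimated. Second, within a
cell the exponential of a sum factors into a common middle term and two
independent martingales, and Doob's inequality bounds these with exactly the
constant that the theorem requires.

The closest earlier arguments are those of \citet{armstrong2012} and
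\citet{armstrongchan2016}. The former combines a Skorohod embedding and
empirical process bounds with a limit theorem for standardized Brownian
increments \citep{kabluchko2007,kabluchko2011}. That limit theorem supplies
the Gumbel law and its constants, and its proof uses tail asymptotics for
locally stationary Gaussian fields, a discretization and Berman's
inequality. \citet{armstrongchan2016} treat a differently truncated statistic
in any dimension, and obtain an exact limit when the inequality binds. They
avoid the embedding by applying the moderate deviation theory for random
fields of \citet{chanlai2006}. None of these results is used below.

Several of our ingredients are familiar from work on scan statistics.
Expressing a local exceedance probability through an expected exponential
maximum goes back to \citet{pickands1969}. For changes of measure and the
separate treatment of the two ends of an interval, see
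\citet{siegmund1995}, \citet{siegmund2000} and especially
\citet{kabluchkowang2014}, who handle iid non-Gaussian sums by the double sum
method. Grids that coarsen with the length of the interval appear in
\citet{arias2005}, and correlation inequalities were applied to scans by
\citet{janson1984}. The consequence (\ref{entropy_eq}) of Doob's inequality,
which we rederive, is in \citet{harremoes2008}, and the tilting argument for
(\ref{middle_eq}) is Cram\'er's classical one. The contribution here is to
combine these devices so that they give the whole theorem. For the power of
variance weighted tests, see \citet{armstrong2014}, and for simulated critical
values, see \citet{chetverikov2018}.

\section{Setup}

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be iid pairs of real random variables, and
put $\mu(x)=E(Y_i|X_i=x)$ and $\sigma_Y^2(x)=\operatorname{var}(Y_i|X_i=x)$.
The null hypothesis is
\begin{align}\label{null_eq}
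\mu(X_i)\ge 0\quad\text{a.s.}
\end{align}
Write $E_n$ for the sample mean, and let
\begin{align*}
\hat\sigma^2(s,t)=E_nY_i^21\{s<X_i<s+t\}-\big(E_nY_i1\{s<X_i<s+t\}\big)^2.
\end{align*}
Given nonrandom truncation points $\underline\sigma_n>0$, the statistic is
\begin{align*}
T_n=\left|\inf_{(s,t):\,\hat\sigma(s,t)\ge\underline\sigma_n}
\frac{E_nY_i1\{s<X_i<s+t\}}{\hat\sigma(s,t)}\right|_-,
\end{align*}
where $|y|_-=\max(-y,0)$ and $T_n=0$ if no $(s,t)$ qualifies. Critical values
for $\sqrt nT_n$ take the form
\begin{align*}
q(c,r)=(2\log c)^{1/2}
+\frac{\frac32\log\log c-\log(2\pi^{1/2})+r}{(2\log c)^{1/2}},\qquad c>1.
\end{align*}

\section{Asymptotic Distribution}

\begin{theorem}\label{main_thm}
Assume (\ref{null_eq}) and the following conditions.
\begin{itemize}
\item[(a)] There is a Borel set $\mathcal X$ such that $\mu>0$ outside
$\mathcal X$ and $\gamma\equiv E\sigma_Y^2(X_i)1\{X_i\in\mathcal X\}>0$.
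\item[(b)] $|Y_i|$ is almost surely at most some constant.
\item[(c)] $\underline\sigma_n\to0$ and
$\underline\sigma_nn^{1/2}/(\log n)^{3/2}\to\infty$.
\end{itemize}
Let $c_n=\gamma/\underline\sigma_n^2$ and
$\hat c_n=E_nY_i^21\{X_i\in\mathcal X\}/\underline\sigma_n^2$. Then, for every
$r\in\mathbb R$,
\begin{align*}
\liminf_nP\big(\sqrt nT_n\le q(c_n,r)\big)&\ge\exp(-e^{-r}),\\
\liminf_nP\big(\sqrt nT_n\le q(\hat c_n,r)\big)&\ge\exp(-e^{-r}).
\end{align*}
\end{theorem}

Theorem 1 of \citet{armstrong2012} is the case
$\mathcal X=[\underline x,\overline x]$. It assumes in addition that the
density of $X_i$ and $\sigma_Y^2$ are bounded away from zero and infinity,
which gives $\gamma>0$, and it has the exponent $5/2$ in place of $3/2$. Our
rate agrees with the one that \citet[Section 1.6.5]{kabluchkowang2014}
indicate for iid sums by strong approximation.

We have corrected two misprints in the original statement, which has
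$\exp(\exp(r))$ for $\exp(-e^{-r})$ and divides by $\underline\sigma_n$
rather than $\underline\sigma_n^2$. The corrected limit and $c_n$ are the
ones derived in the appendix of that paper, and the square is what makes
$c_n$ free of the units of $Y_i$. We have also written out the condition
$\underline\sigma_n\to0$, which is implicit there and is needed for
$c_n\to\infty$.

The infimum in $T_n$ includes intervals outside $\mathcal X$, where $\mu$ may
come arbitrarily close to zero. The proof covers these without any smoothness
of $\mu$. Like the original theorem, Theorem \ref{main_thm} is a one sided
bound, which is what size control requires. We do not address the separate
question of when equality holds.

\section{Conclusion}

The analytic critical values for variance weighted KS tests can be justified,
with their exact constants, by four textbook inequalities. The use of Harris's
inequality does not depend on the dimension of the covariate. The martingale
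factorization does, since it relies on an interval having just two ends.

\section*{Appendix: Proof of Theorem \ref{main_thm}}

We use the following standard results.
\begin{itemize}
\item \emph{Harris's inequality} \citep{harris1960,esary1967}. If the
indicators of events $A_1,\ldots,A_l$ are nondecreasing functions of the same
independent real random variables, then
$P(\bigcap_aA_a^c)\ge\prod_a(1-P(A_a))$.
\item \emph{Doob's inequality.} If a nonnegative martingale with finitely
many steps has maximum $M$ and final value $Z$, then
$yP(M\ge y)\le EZ1\{M\ge y\}$ for $y>0$.
\item \emph{The Berry-Esseen and Bernstein inequalities.} Let $U$ be a sum of
independent terms, each within $b$ of its mean, and let
$s^2=\operatorname{var}U$. If $s>0$, the distribution function of $U$ is
uniformly within $Cb/s$ of that of $N(EU,s^2)$, where $C$ is an absolute
constant. Also, $P(U-EU>y)\le\exp\{-y^2/(2s^2+2by/3)\}$ for $y>0$.
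\end{itemize}

We begin with a fixed design and known variances, and pass to $\hat\sigma$ and
$\hat c_n$ afterwards. Let $\xi_1,\ldots,\xi_n$ be independent with
$|\xi_i|\le1$, mean zero and variances $v_i$, and let $\mu_i\ge0$ be
constants. For an \emph{interval} $I$, meaning a set of consecutive indices,
put
\begin{align*}
S(I)=\sum_{i\in I}(\xi_i-\mu_i),\qquad V(I)=\sum_{i\in I}v_i,\qquad
\mu(I)=\sum_{i\in I}\mu_i.
\end{align*}
Let $u=u_n$ and $m=m_n$ be positive numbers with
\begin{align}\label{regime_eq}
u\to\infty,\qquad u^6/m\to0.
\end{align}
Call $I$ an \emph{exceedance} if $V(I)\ge m$ and $S(I)>u\sqrt{V(I)}$.
Throughout, $n$ is large and $\phi$ is the standard normal density. The $o$
and $O$ terms in the two lemmas have bounds depending only on $u$ and $m$.

Set $k=\lceil u^{3/2}\rceil$, so that $u/k\to0$, $u^2/k\to\infty$ and
$k^2/m\to0$. For each mesh $h=2^pm/k$, $p=0,1,\ldots$, divide the indices into
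\emph{blocks} according to the integer part of $(v_1+\cdots+v_i)/h$. Since
$v_i\le1<h$, any $j$ consecutive blocks have total variance at most $jh+1$,
and at least $jh-1$ unless they include the last block. A \emph{cell} is a
run of $j+2$ consecutive blocks of one mesh, where $k-2\le j\le2k$. Write $L$
for its first block, $R$ for its last, and $J$ for the union of the $j$ blocks
between them. An interval $I$ \emph{belongs} to the cell if
$J\subseteq I\subseteq L\cup J\cup R$.

There are finitely many cells, and every $I$ with $V(I)\ge m$ belongs to one.
Indeed, choose $h$ with $kh\le V(I)<2kh$. If $I$ meets exactly $j+2$ blocks of
this mesh, then $jh-1\le V(I)\le(j+2)h+1$, which forces $k-2\le j\le2k$.

\begin{lemma}\label{cell_lemma}
Fix a cell, let $A$ be the event that some exceedance belongs to it, and put
$\theta=u/\sqrt{jh}$. Then
\begin{align*}
P(A)\le(1+o(1))\frac{u^3\phi(u)}{4j^2}\,e^{-\theta\mu(J)}.
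\end{align*}
\end{lemma}

\begin{proof}
Since $jh\ge m/2$, (\ref{regime_eq}) gives $\theta u^2\to0$. Let
$\psi_i(t)=\log Ee^{t\xi_i}$. For $0\le t\le\theta$, $\psi_i''(t)$ is the
variance of $\xi_i$ under the law with density $e^{t\xi_i-\psi_i(t)}$. This
density lies between $e^{-2\theta}$ and $e^{2\theta}$, and a variance is a
minimal mean squared deviation, so $\psi_i''(t)=(1+O(\theta))v_i$. Integrating,
\begin{align}\label{psi_eq}
\psi_i'(\theta)=(1+O(\theta))\theta v_i,\qquad
\psi_i(\theta)=(1+O(\theta))\theta^2v_i/2.
\end{align}
Define $Z(I)=\prod_{i\in I}e^{\theta\xi_i-\psi_i(\theta)}$, a product of
independent factors with mean one. If $I$ belongs to the cell, then
$\theta\sqrt{V(I)}=u(1+O(1/k))=u+o(1)$. If $I$ is also an exceedance, then
\begin{align*}
\log Z(I)&>\theta\mu(J)+u\theta\sqrt{V(I)}-\tfrac12\theta^2V(I)-O(\theta u^2)\\
&=\theta\mu(J)+\tfrac12u^2-\tfrac12\big(u-\theta\sqrt{V(I)}\big)^2-o(1)
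=\theta\mu(J)+\tfrac12u^2-o(1).
\end{align*}
Let $M_L$ be the maximum of $Z$ over final segments of $L$, and $M_R$ its
maximum over initial segments of $R$, including the empty segment in each
case. Then $M_L$, $Z(J)$ and $M_R$ are independent, and on $A$,
\begin{align}\label{factor_eq}
M_L\,Z(J)\,M_R>\exp\big(\theta\mu(J)+u^2/2-o(1)\big).
\end{align}

Consider the middle factor. Under the law $P^*$ with density $Z(J)$,
$\log Z(J)$ is a sum of independent terms, each within $2\theta$ of its mean,
and its variance is $s^2=\theta^2\sum_{i\in J}\psi_i''(\theta)=(1+o(1))u^2$.
By the Berry-Esseen inequality, it falls in any interval of length $y$ with
probability at most $(y/\sqrt{2\pi}+4C\theta)/s$. Hence, uniformly in $z>0$,
\begin{align}\label{middle_eq}
zP(Z(J)>z)&=E^*\frac{z}{Z(J)}1\{Z(J)>z\}\notag\\
&=\int_0^\infty e^{-y}P^*\Big(0<\log\frac{Z(J)}z\le y\Big)\,dy
\le\frac{1+o(1)}{u\sqrt{2\pi}}.
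\end{align}

Next, $M=M_R$ is the maximum of a positive martingale that starts at $1$ and
ends at $Z=Z(R)$. Divide Doob's inequality by $y$, integrate over $y>1$, and
apply Jensen's inequality under the law with density $Z$. This gives
\begin{align}\label{entropy_eq}
EM-1\le E(Z\log M)=E(Z\log Z)+E\Big(Z\log\frac MZ\Big)
\le E(Z\log Z)+\log EM.
\end{align}
By (\ref{psi_eq}) and $V(R)\le h+1$,
\begin{align*}
E(Z\log Z)=\sum_{i\in R}\big(\theta\psi_i'(\theta)-\psi_i(\theta)\big)
\le(1+o(1))\frac{u^2}{2j}.
\end{align*}
Since $u^2/j\to\infty$ and $y-\log y\sim y$ as $y\to\infty$, it follows that
$EM_R\le(1+o(1))u^2/(2j)$. Reading $L$ from right to left gives the same bound
for $EM_L$.

Now condition on $M_L$ and $M_R$ in (\ref{factor_eq}) and apply
(\ref{middle_eq}):
\begin{align*}
P(A)\le(1+o(1))\frac{\phi(u)}u\,e^{-\theta\mu(J)}\,EM_L\,EM_R.
\end{align*}
Substituting the bounds for $EM_L$ and $EM_R$ proves the lemma.
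\end{proof}

\begin{lemma}\label{global_lemma}
With $W=\sum_{i=1}^nv_ie^{-u\mu_i}$,
\begin{align*}
P(\text{there is no exceedance})
\ge\exp\Big(-(1+o(1))\frac{u^3\phi(u)}{4m}\,W\Big).
\end{align*}
\end{lemma}

\begin{proof}
The events $A$ of Lemma \ref{cell_lemma} are increasing in
$(\xi_1,\ldots,\xi_n)$, and their probabilities tend to zero uniformly. By
Harris's inequality, the probability that none occurs is at least
\begin{align*}
\prod_{\text{cells}}(1-P(A))
\ge\exp\Big(-(1+o(1))\sum_{\text{cells}}P(A)\Big).
\end{align*}
To bound the sum, let $B$ be the first block of $J$. Since $j\le2k=o(h)$, we
have $V(B)\ge h-1\ge\sqrt{jh}$, so $\theta\ge u/V(B)$. Using $v_i\le1$ and
then Jensen's inequality,
\begin{align*}
e^{-\theta\mu(J)}\le\exp\Big(-\sum_{i\in B}\frac{v_i}{V(B)}\,u\mu_i\Big)
\le\frac1{h-1}\sum_{i\in B}v_ie^{-u\mu_i}.
\end{align*}
For given $h$ and $j$, different cells have disjoint blocks $B$, so these
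bounds add up to at most $W/(h-1)$. Therefore
\begin{align*}
\sum_{\text{cells}}P(A)\le(1+o(1))\frac{u^3\phi(u)}4\,W
\sum_{p=0}^\infty\frac k{2^pm}\sum_{j=k-2}^{2k}\frac1{j^2}.
\end{align*}
The sum over $p$ is $2k/m$ and the sum over $j$ is $(1+o(1))/(2k)$, which
gives the result.
\end{proof}

We now turn to $T_n$. Multiplying $Y_i$ and $\underline\sigma_n$ by the same
positive constant changes none of $T_n$, $c_n$ and $\hat c_n$, so assume
$|Y_i|\le1/2$. Condition on the covariates, and relabel the observations so
that $X_1\le\cdots\le X_n$. Take $\mu_i=\mu(X_i)$ and $\xi_i=\mu_i-Y_i$, so
that $v_i=\sigma_Y^2(X_i)$ and $S(I)=-\sum_{i\in I}Y_i$. Let
$Q(I)=\sum_{i\in I}Y_i^2$, $N=n\underline\sigma_n^2$ and $q=q(c_n,r)$, and set
\begin{align*}
\delta=6\Big(\frac{\log n}N\Big)^{1/2},\qquad m=(1-\delta)N,\qquad
u=q\Big(\frac{1-\delta}{1+q^2/n}\Big)^{1/2}.
\end{align*}
By (c), $q\to\infty$, $q^2=O(\log n)$ and $\delta\log n\to0$. Thus
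(\ref{regime_eq}) holds, and
\begin{align*}
u^2/2=q^2/2+o(1)=\log c_n+\tfrac32\log\log c_n-\log(2\pi^{1/2})+r+o(1).
\end{align*}
Consequently,
\begin{align}\label{calibration_eq}
c_nu^3\phi(u)/4\to e^{-r}.
\end{align}

The conditional mean of $Y_i^2$ is $v_i+\mu_i^2\ge v_i$, and that of
$Y_i^2-Y_i$ is $v_i+\mu_i^2-\mu_i\le v_i$. Each of these variables stays
within $1$ of its mean and, being a $2$-Lipschitz function of $Y_i$, has
variance at most $4v_i$. Put $D(I)=\max(V(I),N)$. By Bernstein's inequality,
each of the bounds
\begin{align}\label{variance_eq}
Q(I)\ge V(I)-\delta D(I),\qquad Q(I)+S(I)\le V(I)+\delta D(I)
\end{align}
fails with conditional probability at most $\exp(-\delta^2D(I)/9)\le n^{-4}$.
So both hold for every interval, except with probability at most $2n^{-2}$.

Suppose that they do hold and that $\sqrt nT_n>q$. The observations with
$s<X_i<s+t$ form an interval $I$, and $n\hat\sigma^2(s,t)=Q(I)-S(I)^2/n$.
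Hence, for some interval,
\begin{align*}
Q-S^2/n\ge N\qquad\text{and}\qquad S>q(Q-S^2/n)^{1/2}.
\end{align*}
In particular $S>0$, $Q\ge N$ and $S^2(1+q^2/n)>q^2Q$. We claim that
$V\ge m$ and $Q\ge(1-\delta)V$. If $V\ge N$, this follows from the first bound
in (\ref{variance_eq}). If $V<N$, then $Q>V$, and the second bound gives
$N\le V+\delta N$. The claim yields $S>u\sqrt V$, so this interval is an
exceedance. By Lemma \ref{global_lemma},
\begin{align*}
P(\sqrt nT_n\le q\,|\,X_1,\ldots,X_n)
\ge\exp\Big(-(1+o(1))\frac{u^3\phi(u)}{4m}\,W\Big)-2n^{-2},
\end{align*}
where the $o(1)$ term is nonrandom. Take expectations, and use Jensen's
inequality to replace $W$ with $EW$. By dominated convergence and (a),
\begin{align*}
EW/n=E\sigma_Y^2(X)e^{-u\mu(X)}\to E\sigma_Y^2(X)1\{\mu(X)=0\}\le\gamma,
\end{align*}
where $X$ has the distribution of the covariate. Thus $EW/m\le(1+o(1))c_n$,
and (\ref{calibration_eq}) gives the first assertion of the theorem.

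Finally, by the law of large numbers, $\hat c_n/c_n$ converges in probability
to a constant, which is at least $1$ because a second moment is at least the
variance. Fix $\varepsilon>0$. The function $q(c,r)$ is increasing in $c$ for
large $c$, and $q(e^{-\varepsilon}c,r)=q(c,r-\varepsilon+o(1))$ as
$c\to\infty$. Hence, with probability tending to one,
\begin{align*}
q(\hat c_n,r)\ge q(e^{-\varepsilon}c_n,r)\ge q(c_n,r-2\varepsilon).
\end{align*}
Applying the first assertion at $r-2\varepsilon$ and letting
$\varepsilon\downarrow0$ proves the second. \qed

\end{document}
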